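# Average Derivatives and Other Integral Functionals from Optimally Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average derivatives, and other smooth integral functionals of differential order $\kappa$, when the statistician chooses the biasing function $w$ subject to $1\le w\le R$. For known smoothness $s>\kappa$ on the $d$-dimensional torus, under a fourth moment condition and a nondegeneracy condition, the minimax mean squared error is of order $n^{-1}+(n^2R)^{-(4s-2\kappa)/(4s+d)}$, uniformly in $R$. A random weight and a wavelet estimator attain this rate. No sequential or outcome-dependent selection improves it, and no fixed nonrandom weight improves the rate of unbiased sampling. For average derivatives with $s>1$, a polynomially large $R$ therefore gives the rate $1/n$ in every dimension.

## 1. Introduction

Let $(U,V)$ be a random pair with unknown law $G$, where $U$ takes values in the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $V$ in $\mathbb R^p$. Let $h$ be the density of $U$, let $\varphi(x)=\mathbb E(V\mid U=x)$, and put $m=\varphi h$. For $p=1$, the density-weighted and the ordinary average derivatives are

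$$\delta=\mathbb E\big(h(U)\partial_1\varphi(U)\big)=\int(h\,\partial_1m-m\,\partial_1h),\qquad \delta^\circ=\mathbb E\big(\partial_1\varphi(U)\big)=-\int\frac mh\,\partial_1h. \tag{1}$$

Such quantities identify the coefficients of index models up to scale (see, e.g., Powell et al. [1] and Härdle and Stoker [2]). Their estimators can converge at the parametric rate, but the smoothness needed grows with $d$ (see, e.g., Cattaneo et al. [3]). This obstruction is common to nonlinear functionals; see Bickel and Ritov [4], Birgé and Massart [5], Kerkyacharian and Picard [6], and Robins et al. [7].

In the biased data model, the observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are drawn from

$$dG^w=\frac{w\,dG}{\mu},\qquad \mu=\int w\,dG, \tag{2}$$

where $w$ is a known positive function and $\mu$ is unknown. For $d=1$, Chesneau et al. [8] estimated $\delta$ with mean squared error $O(1/n)$ when $h$ and $m$ have smoothness above $3/2$ and $c\le w\le C$. In their setting, the bias costs nothing in rate.

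We ask whether a bias can improve the rate, and by how much. The answer is governed by the ratio $R=C/c$, which is treated as a constant in [8]. Let the statistician choose $w$ with $1\le w\le R$, possibly at random. Under the assumptions of Section 3, for a functional of order $\kappa$ and smoothness $s>\kappa$, we prove that the minimax mean squared error is of order

$$\frac1n+(n^2R)^{-\frac{4s-2\kappa}{4s+d}}. \tag{3}$$

Both functionals in (1) have $\kappa=1$; for $\delta^\circ$ we need $h$ bounded away from zero. With any fixed nonrandom weight, they are estimable at the rate $1/n$ only if $s\ge1+d/4$. With a suitable random weight, $s>1$ is enough.

One can realize (2) by keeping each unit of the population with probability $w/R$ and recording nothing about the others. For our weight, about $N=nR$ units meet this filter. The second term of (3) is then the classical one of [4, 5], with $n$ replaced by $\sqrt{nN}$. The gain comes from pairs of nearby observations, whose number the filter multiplies by about $R$.

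In density estimation, Efromovich [9] showed how a fixed biasing function changes the optimal constant while leaving the rate unchanged. The closest precedents for a change of rate concern testing on finite sets. Chakraborty et al. [10], Canonne et al. [11], and Kamath and Tzamos [12] obtained large gains by sampling conditionally on chosen or random subsets. Diakonikolas et al. [13] proved a trade-off between sample size and memory that resembles the role of $nN$ above. To our knowledge, the dependence on $R$ in (3) is new even for $\int h^2$.

Our estimator starts from the wavelet product formula of [8]. We subsample its terms level by level, as in multilevel Monte Carlo (Heinrich [14], Giles [15]). Bias correction by Taylor expansion on independent subsamples is a known device (see, e.g., Koltchinskii and Li [16]), and the idea of truncating the cubic term comes from [6, 7]. The lower bound uses random-sign priors as in [4, 5], with a step-by-step count of information in the spirit of [13].

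Section 2 constructs the weight and the estimator. Section 3 states the assumptions and the results, and Section 4 contains the proofs.

## 2. Wavelet Methodology

Put $\chi(y)=(1,y)$ and $u=(h,m)$, so that $\int\chi(y)\zeta(x)\,dG=\int u\zeta=:\langle u,\zeta\rangle$ for scalar functions $\zeta$. The letters $c,C$ denote positive constants that do not depend on $n$, $R$, the indices $j,k$, the parameter $\varepsilon$ below, or the law $G$ within the class of Section 3.1.

### 2.1. Periodic Wavelet Basis

Let $\mathcal C^t=B^t_{\infty,\infty}(\mathbb T^d)$ be the Hölder–Zygmund space. We use a periodized tensor Daubechies basis with regularity greater than $s+1$. Let $P_j$ be the orthogonal projection on the span of the scaling functions $\phi_{j,k}$. The wavelets $\psi_{j,k}$, $k\in\Lambda_j$, form an orthonormal basis of the range of $P_{j+1}-P_j$.

Each dyadic cube of side $2^{-j}$ carries $2^d-1$ wavelets, supported within distance $C2^{-j}$ of it. We write $I_{j,k}$ for the cube carrying $\psi_{j,k}$. The kernel of $P_j$ is bounded by $C2^{jd}$ and vanishes at distances greater than $C2^{-j}$. For $0<t\le s$ and integers $0\le l<t$,

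$$\|v\|_{\mathcal C^t}\asymp\|P_0v\|_\infty+\sup_{j,k}2^{j(t+d/2)}|\langle v,\psi_{j,k}\rangle|,\qquad \|v-P_jv\|_{C^l}\le C2^{-j(t-l)}\|v\|_{\mathcal C^t} \tag{4}$$

(see Meyer [17]). Moreover, for $t>0$, composition with a $C^\infty$ function of several variables maps bounded subsets of $\mathcal C^t$ to bounded subsets of $\mathcal C^t$ (see Runst and Sickel [18, Chapter 5]).

### 2.2. Wavelet Expansion of the Functional

An *expression of order $\kappa$* is a finite sum of terms

$$A(v)\,\partial^{\alpha_1}v_{i_1}\cdots\partial^{\alpha_l}v_{i_l},\qquad A\in C^\infty(\mathbb R^{1+p}),\quad l\ge0,\quad |\alpha_1|+\dots+|\alpha_l|\le\kappa.$$

A *functional of order $\kappa$* is the integral $T(v)$ of such an expression. Integration by parts gives a vector $\mathcal E(v)$ of expressions of order $\kappa$ such that

$$\frac{d}{dt}T(v+t\zeta)=\int\mathcal E(v+t\zeta)\cdot\zeta,\qquad v,\zeta\in C^\kappa. \tag{5}$$

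Let $z_{j,k}(v)$ be the list of the vectors $2^{jd/2}\langle v,\theta\rangle$, where $\theta$ runs over the scaling functions and wavelets of level $j$ whose support meets that of $\psi_{j,k}$. This list has bounded length. The following result extends [8, Proposition 1] to functionals that are not quadratic.

**Proposition 1.** *Let $T$ have order $\kappa<s$, and let $\|u\|_{\mathcal C^s}\le L$. Set $v_{j,t}=(1-t)P_ju+tP_{j+1}u$ and*

$$\beta_{j,k}=\langle u,\psi_{j,k}\rangle,\qquad \gamma_{j,k}=\gamma_{j,k}(u)=\int_0^1\langle\mathcal E(v_{j,t}),\psi_{j,k}\rangle\,dt,\qquad S_j=\sum_{k\in\Lambda_j}\beta_{j,k}\cdot\gamma_{j,k}.$$

*Then*

*(i) $T(u)=T(P_{j_0}u)+\sum_{j\ge j_0}S_j$ for every $j_0\ge0$;*

*(ii) $|\beta_{j,k}|\le C2^{-j(s+d/2)}$ and $|\gamma_{j,k}|\le C2^{-j(s-\kappa+d/2)}$;*

*(iii) $\gamma_{j,k}=2^{j(\kappa-d/2)}\Phi_{j,k}(z_{j,k}(u))$ for known smooth functions $\Phi_{j,k}$, whose derivatives of each order are bounded on bounded sets, uniformly in $j,k$.*

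### 2.3. The Biasing Function

Let $s>\kappa$ and define

$$\lambda^*=\frac{d+4\kappa-4s}{4s-2\kappa},\qquad r_n(R)=(n^2R)^{-\frac{2s-\kappa}{4s+d}}.$$

Then $r_n(n^{\lambda^*})^2=1/n$, and $s>\kappa$ implies $\lambda^*<d/(2s)$. Fix $\bar\lambda$ with $\max(0,\lambda^*)<\bar\lambda<d/(2s)$. In the construction and its analysis we replace $R$ by $\min(R,n^{\bar\lambda})$, which does not change the order of (3).

Let $j_0,j_1,j_2,j_3$ be the largest integers such that

$$2^{j_0}\le\log n,\qquad 2^{j_1(2s+d)}\le n,\qquad 2^{j_2(2s+d)}\le nR,\qquad 2^{j_3(4s+d)}\le n^2R.$$

For $n$ large, uniformly in $R$,

$$j_0<j_1\le j_2<j_3<2j_2\le C\log n. \tag{6}$$

Indeed, $j_2<j_3$ follows from $n^dR^{-2s}\to\infty$, and $j_3<2j_2$ follows from $n^2R\le(nR)^2$ and $s>0$.

Take $\varepsilon\in[1/\log n,1]$. For $j_1\le b\le j_2$, put

$$R_b=\max\Big(1,\frac{2^{b(2s+d)}}n\Big),\qquad \varepsilon_b=\frac{\varepsilon}{(j_2+1-b)^2},\qquad \pi_b=2^{-bd}\Big\lceil\frac{\varepsilon_b2^{bd}}{R_b}\Big\rceil.$$

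Draw uniformly a set $\mathcal S_b$ of $\pi_b2^{bd}$ dyadic cubes of side $2^{-b}$. For a dyadic cube $I$ of side $2^{-b}$, let $I^*$ be its neighborhood of radius $C_12^{-b}$. Our biasing function is

$$w(x)=\max\Big(\{1\}\cup\{R_b:\ j_1\le b\le j_2,\ x\in I^*\text{ for some }I\in\mathcal S_b\}\Big). \tag{7}$$

It is drawn once, and the observations are then i.i.d. from (2).

For $b<j_1$, set $R_b=\pi_b=1$ and let $\mathcal S_b$ contain all dyadic cubes of side $2^{-b}$. For $j_0\le j\le j_3$, put

$$b(j)=\min(j,j_2),\qquad N_j=nR_{b(j)},\qquad j'=j_2+j_3-j.$$

We call $(j,k)$ *retained* if $I_{j,k}$ is contained in a cube of $\mathcal S_{b(j)}$.

The constant $C_1$, and the constants $C_2,C_3$ below, are chosen large enough, in this order. They depend only on the basis, $T$, $s$, $p$, and the bound $L$ of Section 3.1.

### 2.4. Wavelet Estimator

With $n'=\lfloor n/2\rfloor$, let

$$\hat\mu=\min\Big\{1+C_2,\ \Big(\frac1{n'}\sum_{i\le n'}\frac1{w(X_i)}\Big)^{-1}\Big\}.$$

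Let $q=\lceil2+d/s\rceil$ and $\bar n=n/(12q+8)$. From the observations with $i>n'$, form consecutive groups $l=0,\dots,3q+1$, whose sizes are independent Poisson variables with mean $\bar n$. Define random measures $\hat u_l$ by

$$\langle\hat u_l,\zeta\rangle=\frac{\hat\mu}{\bar n}\sum_{i\in\text{group }l}\frac{\chi(Y_i)\zeta(X_i)}{w(X_i)}.$$

Fix a retained $(j,k)$, write $\Phi=\Phi_{j,k}$, and set

$$z_l=z_{j,k}(\hat u_l),\qquad z_l'=z_{j,k}(P_{j'}\hat u_l),\qquad z_l''=z_{j,k}(P_{j_2}\hat u_l).$$

These three vectors coincide when $j<j_2$. Let $\tilde z$ be the coordinatewise median of $z''_{q+1},\dots,z''_{3q+1}$, with each coordinate clipped to $[-C_3,C_3]$. Define

$$\begin{aligned}\hat\Phi={}&\Phi(\tilde z)+D\Phi(\tilde z)[z_1-\tilde z]+\tfrac12D^2\Phi(\tilde z)[2z_1-z_1'-\tilde z,\ z_2'-\tilde z]\\&+\sum_{l=3}^q\frac1{l!}D^l\Phi(\tilde z)[z_1''-\tilde z,\dots,z_l''-\tilde z],\end{aligned} \tag{8}$$

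and

$$\hat\beta_{j,k}=\langle\hat u_0,\psi_{j,k}\rangle,\qquad \hat\gamma_{j,k}=2^{j(\kappa-d/2)}\hat\Phi,\qquad \hat S_j=\frac1{\pi_{b(j)}}\sum_{k:\,(j,k)\text{ retained}}\hat\beta_{j,k}\cdot\hat\gamma_{j,k}.$$

The coarse part uses the whole sample. Let $\hat T_0$ be $T(\hat u)$ clipped to $[-C_3,C_3]$, where

$$\hat u=\sum_k\Big(\frac{\hat\mu}n\sum_{i=1}^n\frac{\chi(Y_i)\phi_{j_0,k}(X_i)}{w(X_i)}\Big)\phi_{j_0,k}.$$

Our estimator is

$$\hat T=\hat T_0+\sum_{j=j_0}^{j_3}\hat S_j. \tag{9}$$

If the group sizes add up to more than $n-n'$, we set $\hat T=\hat T_0$. This event has probability at most $e^{-cn}$, and $\sum_j|S_j|\le C$. Hence, at a cost of $Ce^{-cn}$ in the mean squared remainder, we may analyze (9) as if the sample were infinite, and we do so throughout.

Let $\rho=\hat\mu/\mu$, and let $\mathbb E'$ denote expectation given the sets $\mathcal S_b$ and $\hat\mu$. Under this conditioning, the groups are independent Poisson processes with intensity $\bar nG^w$.

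**Proposition 2.** *Suppose that (H2) of Section 3.1 holds and that $n$ is large. Then*

*(i) $1\le w\le R$ and $1\le\mu\le1+C_2\varepsilon$;*

*(ii) $\rho\le C$, $\mathbb E(\rho-1)^2\le C\varepsilon/n$, and $\mathbb E(\rho-1)^4\le C/n^2$;*

*(iii) for bounded $\zeta$, $\mathbb E'\langle\hat u_l,\zeta\rangle=\langle\rho u,\zeta\rangle$ and $\mathbb E'|\langle\hat u_l-\rho u,\zeta\rangle|^2\le Cn^{-1}\int\zeta^2/w$.*

## 3. Assumptions and Results

### 3.1. Assumptions

Fix $s>0$, $L>0$, and $c_0\in[0,1)$. Let $\mathcal G$ be the class of laws satisfying the following two conditions.

- **(H1)** $\|u\|_{\mathcal C^s}\le L$ and $h\ge c_0$.
- **(H2)** $h(x)\,\mathbb E(|\chi(V)|^4\mid U=x)\le L$ for almost every $x$.

Our conditions on the functional are as follows. The second is used only for lower bounds.

- **(H3)** $T$ is a functional of order $\kappa$, in the sense of Section 2.2.
- **(H4)** At some constant function $u_0=(1,m_0)$, the linearization $\sum_{|\alpha|\le\kappa}M_\alpha\partial^\alpha$ of $\mathcal E$ has a nonzero principal part $\mathcal L=\sum_{|\alpha|=\kappa}M_\alpha\partial^\alpha$. Moreover, $L$ is large enough in terms of $m_0$, $p$, $s$, and $d$.

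When $c_0>0$, the coefficients of $T$ need only be smooth on $\{h>0\}$, since they can be modified on $\{h<c_0\}$. For the functionals in (1),

$$\mathcal E(u)=2(\partial_1m,-\partial_1h)\quad\text{and}\quad\mathcal E(u)=h^{-1}(\partial_1m,-\partial_1h),$$

respectively. Both satisfy (H3) and (H4) with $\kappa=1$, the second when $c_0>0$. With $c_0>0$, other examples are $\int h^2$, the entropy, and $\mathbb E\varphi(U)^2$, for which $\kappa=0$, and the Fisher information and $\mathbb E(\partial_1\varphi(U))^2$, for which $\kappa=2$.

A *sampling scheme of range $R$* starts from a random seed whose law does not depend on $G$. At step $i$, it selects a function $w_i(x,y)$ with values in $[1,R]$, depending measurably on the seed and the previous observations. It then draws $(X_i,Y_i)$ from $G^{w_i}$. Estimators $\tilde T$ may use the seed and the observations. We set

$$\mathcal R_n(R)=\inf_{\text{schemes of range }R}\ \inf_{\tilde T}\ \sup_{G\in\mathcal G}\mathbb E\big(\tilde T-T(u)\big)^2,$$

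where the expectation includes the seed.

### 3.2. Main Results

**Theorem 3.** *Assume (H1)–(H4) and $s>\kappa$. There exist $c,C,n_0$ such that, for all $n\ge n_0$ and all $R\ge1$,*

$$c\Big(\frac1n+(n^2R)^{-\frac{4s-2\kappa}{4s+d}}\Big)\le\mathcal R_n(R)\le C\Big(\frac1n+(n^2R)^{-\frac{4s-2\kappa}{4s+d}}\Big).$$

*The upper bound does not require (H4). It is attained by (7) and (9) with $\varepsilon=1$.*

Thus the parametric rate is attainable if and only if $R\gtrsim n^{\lambda^*}$. For example, take an average derivative with $s=2$ and $d=6$. Unbiased sampling has minimax risk of order $n^{-6/7}$, and the rate $1/n$ is reached exactly when $R\gtrsim n^{1/3}$.

Above the critical exponent, a bias that vanishes in total variation is enough.

**Theorem 4.** *Assume (H1)–(H3) and $s>\kappa$. Let $R=n^\lambda$, with $\lambda\ge0$ and $\lambda>\lambda^*$, and use (7) and (9) with $\varepsilon=1/\log n$. Put $\sigma^2(G)=\operatorname{Var}_G\big(\chi(V)\cdot\mathcal E(u)(U)\big)$. Then $\|G^w-G\|_{TV}\le C/\log n$ for every realization of $w$, and*

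$$\sup_{G\in\mathcal G}\big|n\,\mathbb E(\hat T-T(u))^2-\sigma^2(G)\big|\to0.$$

*For each $G\in\mathcal G$, $\sqrt n(\hat T-T(u))$ converges in law to $\mathcal N(0,\sigma^2(G))$.*

Here $\sigma^2(G)$ is the variance of the usual influence function under unbiased sampling. For $\delta$, it is the asymptotic variance found in [1].

The last result shows that a fixed weight cannot give this gain, and that the threshold $\kappa$ cannot be lowered.

**Theorem 5.** *Assume (H1)–(H4), and let $n$ be large.*

*(i) Let $s>\kappa$, and let the data be i.i.d. from (2) for a nonrandom positive $w$ with $\mu<\infty$ on $\mathcal G$. The weight may be unbounded and may depend on $n$. Every estimator has maximal risk at least $c(1/n+r_n(1)^2)$, with $c$ independent of $w$.*

*(ii) Let $0<s<\kappa$, and restrict $\mathcal G$ to laws with $u\in C^\infty$, so that $T(u)$ is defined. Then $\mathcal R_n(R)\ge cn^{-2+\kappa/s}$ for every $R\ge1$.*

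The boundary case $s=\kappa$ and adaptation to unknown $s$ are not treated here.

## 4. Proofs

### 4.1. On the Construction of $w$ and $\hat T$

*Proof of Proposition 1.* (i) By (5), $T(P_{j+1}u)-T(P_ju)=S_j$. By (4), $P_ju\to u$ in $C^\kappa$, so $T(P_ju)\to T(u)$.

(ii) The first bound is (4). Also by (4), the functions $v_{j,t}$ are bounded in $\mathcal C^s$. Since $\mathcal E(v)$ is a smooth function of $(\partial^\alpha v)_{|\alpha|\le\kappa}$, the functions $\mathcal E(v_{j,t})$ are bounded in $\mathcal C^{s-\kappa}$. Another application of (4) gives the second bound.

(iii) Let $x$ be in the support of $\psi_{j,k}$ and let $|\alpha|\le\kappa$. Then $2^{-j|\alpha|}\partial^\alpha v_{j,t}(x)$ is a linear function of $z_{j,k}(u)$ with uniformly bounded coefficients. Each term of $\mathcal E$ contains at most $\kappa$ derivatives in total. Hence $2^{-j\kappa}\mathcal E(v_{j,t})(x)$ is a smooth function of $z_{j,k}(u)$, with the stated bounds holding uniformly in $x$ and $t$. We conclude by integration, since $\|\psi_{j,k}\|_1\le C2^{-jd/2}$. $\square$

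*Proof of Proposition 2.* (i) Each $R_b$ lies in $[1,R]$. Since $\bar\lambda<d/(2s)$, for $j_1\le b\le j_2$ we have

$$\varepsilon_b2^{bd}/R_b\ge c(\log n)^{-3}n(nR)^{-2s/(2s+d)}\to\infty.$$

Therefore

$$\varepsilon_b\le R_b\pi_b\le2\varepsilon_b. \tag{10}$$

By (H2), $h\le L$. Thus $\mu\le1+CL\sum_{b=j_1}^{j_2}R_b\pi_b\le1+C_2\varepsilon$.

(ii) Given $w$, the variable $1/w(X_1)$ lies in $[0,1]$ and has mean $1/\mu$. Its variance is thus at most $1-1/\mu\le C\varepsilon$. Both $\mu$ and $\hat\mu$ lie in $[1,1+C_2]$, so

$$|\rho-1|\le C\Big|\frac1{n'}\sum_{i\le n'}\frac1{w(X_i)}-\frac1\mu\Big|.$$

The moment bounds follow.

(iii) The mean follows from (2). By the variance formula for Poisson sums and (H2),

$$\mathbb E'|\langle\hat u_l-\rho u,\zeta\rangle|^2=\frac{\hat\mu^2}{\bar n\mu}\int\frac{|\chi(y)|^2\zeta(x)^2}{w(x)}\,dG\le\frac Cn\int\frac{\zeta^2}w.\qquad\square$$

### 4.2. Intermediate Results for the Upper Bound

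In this subsection, (H1)–(H3) hold, $s>\kappa$, and $n$ is large. We use repeatedly that

$$N_j=n\ge2^{j(2s+d)}\quad(j<j_1),\qquad N_j\asymp2^{b(j)(2s+d)}\quad(j\ge j_1). \tag{11}$$

Define

$$\Gamma_j=1+\frac{2^{\min(j,j')d}}{N_j},\qquad B_j=\begin{cases}1/n,&j<j_2,\\2^{-3j_2s}+2^{-2j's},&j\ge j_2.\end{cases}$$

By (11), $\Gamma_j\le C$ when $j<j_2$.

**Proposition 6.** *For every retained $(j,k)$,*

$$\mathbb E'|\hat\gamma_{j,k}-\gamma_{j,k}(\rho u)|^2\le C\frac{2^{2j\kappa}\Gamma_j}{N_j},\qquad |\mathbb E'\hat\gamma_{j,k}-\gamma_{j,k}(\rho u)|\le C2^{j(\kappa-d/2)}B_j.$$

*Proof.* Write $b=b(j)$, $z=z_{j,k}(\rho u)$, and $\eta^2=2^{bd}/N_j$. By (11), $\eta\le Cn^{-s/(2s+d)}$, and $\eta\asymp2^{-j_2s}$ if $j\ge j_2$. Let $I\in\mathcal S_b$ contain $I_{j,k}$.

*Linear estimators.* Let $i\ge j_2$. The entries of $z_{j,k}(P_i\hat u_l)$ have the form $\langle\hat u_l,\zeta\rangle$, with $\zeta=2^{jd/2}P_i\theta$. If $i>j$, then $P_i\theta=\theta$. If $i\le j$, then $|\zeta|\le C2^{id}$, and $\zeta$ is supported within distance $C2^{-i}$ of $I_{j,k}$. In both cases $\|\zeta\|_2^2\le C2^{\min(i,j)d}$. For $C_1$ large, $\zeta$ is supported in $I^*$, where $w\ge R_b$.

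The bias $z_{j,k}(P_i\rho u)-z$ vanishes if $i>j$. Otherwise $j\ge j_2$, and by (4) its norm is at most $C2^{-is}\le C\eta$. Proposition 2(iii) therefore gives

$$\mathbb E'|z_{j,k}(P_i\hat u_l)-z|^2\le C2^{\min(i,j)d}/N_j. \tag{12}$$

This applies to $z_l''$, to $z_l'$ because $j'\ge j_2$, and to $z_l$ by taking $i$ large.

*The median.* By (12), a coordinate of $z''_l-z$ exceeds $t\eta$ in absolute value with probability at most $Ct^{-2}$. The median of $2q+1$ independent copies does so only if $q+1$ of them do, which has probability at most $Ct^{-2q-2}$. For $C_3$ large, the coordinates of $z$ lie in $[-C_3,C_3]$, so clipping does not increase the error. Hence

$$\mathbb E'|\tilde z-z|^{2q}\le C\eta^{2q}. \tag{13}$$

Clipping also ensures that the derivatives of $\Phi$ are bounded on the segment from $\tilde z$ to $z$.

*Second moment.* Given $\tilde z$, the arguments of each multilinear form in (8) are independent. We apply (12) and (13) to each term. The second moments are at most

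- $C\eta^2$ for $\Phi(\tilde z)-\Phi(z)$;
- $C2^{jd}/N_j$ for the linear term;
- $C2^{jd}2^{\min(j,j')d}/N_j^2$ for the quadratic term;
- $C\eta^{2l}$ for the term of degree $l\ge3$.

Thus $\mathbb E'|\hat\Phi-\Phi(z)|^2\le C2^{jd}\Gamma_j/N_j$, which is the first claim.

*Bias.* If $j<j_2$, the mean of (8) given $\tilde z$ is the Taylor polynomial of degree $q$ of $\Phi$ at $\tilde z$, evaluated at $z$. By (13) and the choice of $q$, the bias is at most $C\eta^{q+1}\le C/n$.

If $j\ge j_2$, put $z'=z_{j,k}(P_{j'}\rho u)$. By symmetry of $D^2\Phi$, the quadratic term has conditional mean

$$\tfrac12D^2\Phi(\tilde z)[z-\tilde z,z-\tilde z]-\tfrac12D^2\Phi(\tilde z)[z-z',z-z'].$$

The second part is $O(2^{-2j's})$. The Taylor remainder of order three and the terms with $l\ge3$ have mean $O(\eta^3)=O(2^{-3j_2s})$. This proves the second claim. $\square$

Write $\|W\|_2=(\mathbb EW^2)^{1/2}$ for a random variable $W$.

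**Proposition 7.** *We have*

$$\Big\|\sum_{j=j_0}^{j_3}\hat S_j-\sum_{j\ge j_0}S_j\Big\|_2\le C\Big(\frac{(\log n)^{\kappa-s}}{\sqrt n}+\frac{r_n(R)}{\sqrt\varepsilon}\Big).$$

*Proof.* Put $r=r_n(R)\asymp2^{-j_3(2s-\kappa)}$. Proposition 1(ii) gives $\sum_{j>j_3}|S_j|\le Cr$.

Fix $j\le j_3$ and write $b=b(j)$. For a dyadic cube $I$ of side $2^{-b}$, let

$$t_I=\sum_{k:\,I_{j,k}\subset I}\beta_{j,k}\cdot\gamma_{j,k}.$$

For $I\in\mathcal S_b$, define $\hat t_I$ in the same way from the estimated coefficients. Each sum has at most $C2^{(j-b)d}$ terms. With $\bar S_j=\pi_b^{-1}\sum_{I\in\mathcal S_b}t_I$, we decompose $\hat S_j-S_j$ as the sum of

$$W_{1,j}=\hat S_j-\mathbb E'\hat S_j,\qquad W_{2,j}=\mathbb E'\hat S_j-\bar S_j,\qquad W_{3,j}=\bar S_j-S_j.$$

*Upper bound for $W_{2,j}$.* The estimators $\hat\beta_{j,k}$ and $\hat\gamma_{j,k}$ are conditionally independent. Proposition 1(iii) gives

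$$|\rho\,\gamma_{j,k}(\rho u)-\gamma_{j,k}(u)|\le C2^{j(\kappa-d/2)}|\rho-1|.$$

Exactly $\pi_b\operatorname{Card}(\Lambda_j)$ indices are retained. Hence, by Propositions 1(ii) and 6,

$$|W_{2,j}|\le C2^{-j(s-\kappa)}\big(B_j+|\rho-1|\big).$$

Since $j_3<2j_2$,

$$\sum_{j=j_2}^{j_3}2^{-j(s-\kappa)}B_j\le C2^{-j_2(4s-\kappa)}+C2^{-2j_2s}2^{-j_3(s-\kappa)}\le Cr.$$

Together with Proposition 2(ii), this yields

$$\sum_j\|W_{2,j}\|_2\le C\big(2^{-j_0(s-\kappa)}n^{-1/2}+r\big). \tag{14}$$

*Upper bounds for $W_{1,j}$ and $W_{3,j}$.* Up to a term that is constant under $\mathbb E'$, the variable $\hat t_I$ equals

$$\sum_k(\hat\beta_{j,k}-\rho\beta_{j,k})\cdot\hat\gamma_{j,k}+\rho\sum_k\beta_{j,k}\cdot\big(\hat\gamma_{j,k}-\gamma_{j,k}(\rho u)\big).$$

For the first sum, condition on the $\hat\gamma_{j,k}$ and apply Proposition 2(iii) to the coordinates of $\sum_k\hat\gamma_{j,k}\psi_{j,k}$. By orthonormality, its second moment is at most $CN_j^{-1}\sum_k\mathbb E'|\hat\gamma_{j,k}|^2$. For the second sum, use Minkowski's inequality. Propositions 1(ii) and 6 then bound the conditional variance by

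$$\operatorname{Var}'(\hat t_I)\le C\,\frac{2^{(j-b)d+2j\kappa}\,\Gamma_j}{N_j}\Big(\frac1{N_j}+2^{-bd-2js}\Big). \tag{15}$$

Under $\mathbb E'$, $\hat t_I$ depends only on the Poisson points with covariate in $I^*$. Each $I^*$ meets a bounded number of the others, so

$$\mathbb E'W_{1,j}^2\le C\pi_b^{-2}\sum_{I\in\mathcal S_b}\operatorname{Var}'(\hat t_I).$$

The variance formula for sampling without replacement gives $\mathbb EW_{3,j}^2\le\pi_b^{-1}\sum_It_I^2$, where the sum is over all $2^{bd}$ cubes. Also $|t_I|\le C2^{j\kappa}2^{-bd-2js}$.

If $j<j_1$, then $W_{3,j}=0$, and (11) and (15) give

$$\|W_{1,j}\|_2\le C2^{-j(s-\kappa)}n^{-1/2}. \tag{16}$$

If $j\ge j_1$, then $2^{-bd-2js}\le C/N_j$ by (11), and $\pi_bN_j\ge n\varepsilon_b$ by (10). Therefore

$$\mathbb EW_{1,j}^2+\mathbb EW_{3,j}^2\le C\,\frac{2^{j(d+2\kappa)}\,\Gamma_j}{\varepsilon_b\,nN_j}. \tag{17}$$

For $j_1\le j<j_2$, the right side of (17) is at most $C(\log n)^32^{-2j(s-\kappa)}/n$. The square roots of these bounds sum to $O(n^{-1/2-c})$.

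For $j_2\le j\le j_3$, we have $\varepsilon_b=\varepsilon$, $N_j\asymp nR$, and $\Gamma_j\le1+C2^{(j_3-j)d-2j_2s}$. By (6), there are at most $j_2$ such levels. The square roots of the bounds (17) thus sum to at most

$$C\,\frac{2^{j_3(d/2+\kappa)}}{\sqrt{\varepsilon n^2R}}\big(1+j_22^{-j_2s}\big)\le\frac{Cr}{\sqrt\varepsilon}.$$

We add these estimates to (14) and (16) by Minkowski's inequality, and use $2^{j_0}\asymp\log n$. $\square$

### 4.3. Intermediate Results for the Lower Bound

In this subsection, (H3) and (H4) hold, $s>0$, and $R\ge1$ is arbitrary.

Let $\nu$ be uniform on the unit cube centered at $m_0$. Put $G_0=dx\otimes\nu$ and $\Sigma=\int\chi\chi^\top d\nu$, which is invertible. If $\int\Delta=0$ and $\|\Delta\|_{\mathcal C^s}$ is small, then

$$dG_\Delta=\big(1+\Delta(x)\cdot\Sigma^{-1}\chi(y)\big)\,dG_0$$

defines a member of $\mathcal G$ with $u=u_0+\Delta$.

Since $\mathcal L$ is nonzero and has constant coefficients, there is $f\in C_c^\infty((0,1)^d;\mathbb R^{1+p})$ with $\int f=0$ and $e:=\mathcal Lf\ne0$. Then $\int e=0$ as well. Divide $\mathbb T^d$ into $K^d$ equal cubes. Let $e_I,f_I$ be the copies of $e,f$ carried to the cube $I$ by translation and dilation of the variable.

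Let $\mathcal Q$ be any family of at least $K^d/2$ of these cubes, and consider

$$\Delta=a\sum_{I\in\mathcal Q}(\sigma_Ie_I+\tau_If_I),\qquad a=a_0K^{-s},\qquad \sigma_I,\tau_I\in[-1,1]. \tag{18}$$

We have $\|\Delta\|_{C^l}\le C_laK^l$ for each integer $l$, so $\|\Delta\|_{\mathcal C^s}\le Ca_0$ by interpolation. Thus $G_\Delta\in\mathcal G$ when the constant $a_0$ is small.

For $t\in[0,1]$, inspection of the terms of $\mathcal E$ gives

$$\mathcal E(u_0+t\Delta)=\mathcal E(u_0)+t\mathcal L\Delta+O\big(aK^\kappa(K^{-1}+a)\big).$$

The constant $\mathcal E(u_0)$ is orthogonal to $\Delta$. The linearization of $\mathcal E$ is the Hessian of $T$, so it is symmetric, and so is its principal part $\mathcal L$. For $\sigma_I,\tau_I\in\{-1,1\}$, (5) therefore yields

$$T(u_0+\Delta)=T(u_0)+a^2K^{\kappa-d}\sum_{I\in\mathcal Q}\big(c_1+c_2\sigma_I\tau_I+o(1)\big), \tag{19}$$

uniformly as $K\to\infty$. Here $c_1=\frac12\int(e\cdot\mathcal Le+f\cdot\mathcal Lf)$ and $c_2=\int|e|^2>0$.

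Let $\Pi_0$ be the uniform prior on the signs. Let $\Pi_1$ have density $\prod_{I\in\mathcal Q}(1+\sigma_I\tau_I/2)$ with respect to $\Pi_0$.

**Proposition 8.** *Suppose that every weight $w$ that a sequential scheme can select satisfies*

$$G_0^w(I\times\mathbb R^p)\le RK^{-d},\qquad I\in\mathcal Q. \tag{20}$$

*For $a_0$ small, the joint laws of the seed and the $n$ observations under $\Pi_0$ and $\Pi_1$ are at total variation distance at most*

$$Ca^2n\sqrt{RK^{-d}}+2e^{-cn}.$$

*Proof.* The normalizing constant in (2) depends on all the signs at once. We remove it by passing to a more informative experiment with $8n$ rounds.

*The enlarged experiment.* On $I\times\mathbb R^p$, write $dG_\Delta/dG_0=1+\sigma_I\theta_1+\tau_I\theta_2$. The functions $\theta_1,\theta_2$ do not depend on the signs, vanish off the cubes of $\mathcal Q$, and satisfy $|\theta_1|,|\theta_2|\le Ca\le1/4$.

In round $t$, let $w$ be the weight that the scheme selects from the seed and the proposals accepted so far. After $n$ acceptances, take $w=1$. Draw a proposal $Z_t$ from $G_0^w$, and accept it with probability $\frac12(dG_\Delta/dG_0)(Z_t)$. Put $\omega_t=1$ if it is accepted and $\omega_t=-1$ otherwise. The record consists of the seed and all pairs $(Z_t,\omega_t)$.

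By rejection sampling, each accepted proposal has conditional law $G_\Delta^w$. Every round accepts with probability at least $1/4$. Thus the record reproduces the original experiment, except with probability at most $e^{-cn}$. It remains to compare the laws $\mathbb P_0,\mathbb P_1$ of the record under the two priors.

*The posterior.* Given the past record, the law of $Z_t$ does not depend on the signs. The likelihood is therefore proportional to

$$\prod_t\big\{1+\omega_t\big(\sigma_{I_t}\theta_1(Z_t)+\tau_{I_t}\theta_2(Z_t)\big)\big\},$$

where $I_t$ is the cube containing the covariate of $Z_t$. Hence the posterior under $\Pi_0$ is a product over the cubes.

Let $A_{I,t}$, $A'_{I,t}$, and $D_{I,t}$ be the posterior means of $\sigma_I$, $\tau_I$, and $\sigma_I\tau_I$ after round $t$. These are $\mathbb P_0$-martingales starting from zero. By Bayes' formula, the posterior mean of a function $\xi$ of $(\sigma_I,\tau_I)$ has increment

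$$\mathbf 1_{\{I_t=I\}}\ \omega_t\,\frac{\theta_1(Z_t)\operatorname{Cov}_{t-1}(\xi,\sigma_I)+\theta_2(Z_t)\operatorname{Cov}_{t-1}(\xi,\tau_I)}{1+\omega_t\big(\theta_1(Z_t)A_{I,t-1}+\theta_2(Z_t)A'_{I,t-1}\big)}.$$

The denominator is at least $1/2$, so the increments of $A_I$ and $A'_I$ are bounded by $Ca\mathbf 1_{\{I_t=I\}}$. By orthogonality of martingale increments,

$$\sum_{I\in\mathcal Q}\mathbb E_0\big(A_{I,t}^2+A_{I,t}'^{\,2}\big)\le Ca^2t. \tag{21}$$

For $\xi=\sigma_I\tau_I$, the two covariances are $A'_I-D_IA_I$ and $A_I-D_IA'_I$, taken at time $t-1$. The increment of $D_I$ is thus bounded by

$$Ca\big(|A_{I,t-1}|+|A'_{I,t-1}|\big)\mathbf 1_{\{I_t=I\}}.$$

Given the past, the event $\{I_t=I\}$ has probability at most $RK^{-d}$ by (20). With (21), we obtain

$$\sum_{I\in\mathcal Q}\mathbb E_0D_{I,8n}^2\le Ca^2RK^{-d}\sum_{t\le8n}a^2t\le Ca^4n^2RK^{-d}.$$

*Conclusion.* Since the posterior is a product, $d\mathbb P_1/d\mathbb P_0=\prod_I(1+D_{I,8n}/2)$. We have $\mathbb E_0D_{I,8n}=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore

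$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le\tfrac14\sum_I\mathbb E_0D_{I,8n}^2\le Ca^4n^2RK^{-d}.$$

Pinsker's inequality completes the proof. $\square$

### 4.4. Proofs of the Main Results

*Proof of the upper bound in Theorem 3.* Put $\Delta=\hat u-P_{j_0}u$. Given $w$, each scaling coefficient of $\hat u/\rho-P_{j_0}u$ is an average of $n$ centered i.i.d. vectors. By (H2), these have fourth moments at most $C2^{j_0d}$. Since $2^{j_0}\le\log n$, Proposition 2(ii) gives

$$\mathbb E\|\Delta\|_{C^\kappa}^4\le C(\log n)^C/n^2.$$

Moreover,

$$\Big|\hat T_0-T(P_{j_0}u)-\int\mathcal E(P_{j_0}u)\cdot\Delta\Big|\le C\|\Delta\|_{C^\kappa}^2.$$

Indeed, if $\|\Delta\|_{C^\kappa}\le1$, clipping is inactive for $C_3$ large, and this is Taylor's formula. Otherwise the left side is at most $C(1+\|\Delta\|_{C^\kappa})$.

Let $g_n=P_{j_0}\mathcal E(P_{j_0}u)$. By (4), $\|g_n-\mathcal E(u)\|_\infty\le C(\log n)^{\kappa-s}$. The linear term equals

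$$\frac\rho n\sum_{i=1}^n\frac{\mu\,\chi(Y_i)\cdot g_n(X_i)}{w(X_i)}-\int u\cdot g_n.$$

Replacing $\rho$ by $1$ changes it by at most $C\sqrt{\varepsilon/n}+C/n$ in $L^2$, by Proposition 2(ii) and the Cauchy–Schwarz inequality. Then replacing $g_n$ by $\mathcal E(u)$ changes it by at most $C(\log n)^{\kappa-s}/\sqrt n$.

Set $H(x,y)=\chi(y)\cdot\mathcal E(u)(x)$. Propositions 1(i) and 7 now give

$$\hat T-T(u)=\frac1n\sum_{i=1}^n\xi_i+\mathrm{Rem},\qquad \xi_i=\frac{\mu H(X_i,Y_i)}{w(X_i)}-\int H\,dG, \tag{22}$$

with

$$\|\mathrm{Rem}\|_2\le C\Big(\frac{\sqrt\varepsilon+(\log n)^{\kappa-s}}{\sqrt n}+\frac{r_n(R)}{\sqrt\varepsilon}\Big). \tag{23}$$

Given $w$, the $\xi_i$ are centered and i.i.d., with fourth moments at most $C$. Taking $\varepsilon=1$ proves the upper bound. $\square$

*Proof of the lower bound in Theorem 3.* We treat the two terms separately.

*The term $r_n(R)^2$.* Let $\mathcal Q$ contain all the cubes, and take $K=\lceil(n^2R)^{1/(4s+d)}\rceil$. Condition (20) holds because $1\le w\le R$. The bound of Proposition 8 is at most $Ca_0^2+2e^{-cn}$, which is below $1/4$ for $a_0$ small and $n$ large.

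The average of the products $\sigma_I\tau_I$ has mean $0$ under $\Pi_0$ and mean $1/2$ under $\Pi_1$. Its variance is at most $1/\operatorname{Card}(\mathcal Q)$. By (19), there are two half-lines, at distance $g\ge ca^2K^\kappa$ from each other, that contain $T(u)$ with probability $1-o(1)$ under $\Pi_0$ and $\Pi_1$, respectively. This is uniform in $R$, since $K\ge n^{2/(4s+d)}$.

An estimator with maximal risk $M$ defines a test by choosing the nearer half-line. By Markov's inequality, the two error probabilities sum to at most $8M/g^2+o(1)$. The total variation bound forces this sum to be at least $3/4$. Hence

$$M\ge cg^2\ge cK^{2\kappa-4s}\ge c\,r_n(R)^2.$$

*The term $1/n$.* If $|dG'/dG-1|\le\eta\le1/4$, then $|dG'^{\,w}/dG^w-1|\le C\eta$ for every weight $w$. By the chain rule, under any scheme, the laws of the seed and the data satisfy

$$\mathrm{KL}\le Cn\eta^2. \tag{24}$$

Fix a large $K$, and take $\sigma_I\equiv1$ and $\tau_I\equiv\tau$ in (18). The map $\tau\mapsto T(u_0+\Delta)$ is smooth, and by (19) its values at $-1$ and $1$ differ. Its derivative is therefore nonzero at some $\tau_0\in(-1,1)$.

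For $c$ small, (24) shows that $\tau_0$ and $\tau_0+c/\sqrt n$ give laws at total variation distance at most $1/4$. Their values of $T$ differ by at least $c'/\sqrt n$. The same testing argument gives $M\ge c''/n$. $\square$

*Proof of Theorem 4.* Since $\min(\lambda,\bar\lambda)>\lambda^*$, we have $r_n(R)\le n^{-1/2-c}$. By (23), $\|\mathrm{Rem}\|_2=o(n^{-1/2})$, uniformly on $\mathcal G$.

Since $w\ge1$, we have $\int|w-\mu|\,dG\le2(\mu-1)\le C\varepsilon$. This gives the total variation bound. As $\mu/w\le C$, it also gives $\int(\mu/w-1)^2dG\le C\varepsilon$. By (H2) and the Cauchy–Schwarz inequality,

$$\big|\operatorname{Var}(\xi_1\mid w)-\sigma^2(G)\big|=\Big|\int\Big(\frac\mu w-1\Big)H^2\,dG\Big|\le C\sqrt\varepsilon.$$

The statement on the risk follows from (22). The limit law follows from Lyapunov's theorem applied conditionally on $w$, or from the risk bound if $\sigma(G)=0$. $\square$

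*Proof of Theorem 5.* (i) Take $K=\lceil(2n^2)^{1/(4s+d)}\rceil$. At least half of the cubes satisfy $G_0^w(I\times\mathbb R^p)\le2K^{-d}$. Because $w$ is not random, we may take these cubes as $\mathcal Q$. Then (20) holds with $R=2$, and the proof of the lower bound in Theorem 3 applies unchanged.

(ii) Take $K=\lceil n^{1/(2s)}\rceil$, so that $a\le a_0n^{-1/2}$, and let $\mathcal Q$ contain all the cubes. Compare the two laws given by $\sigma_I\equiv1$ and $\tau_I\equiv\pm1$ in (18). For $a_0$ small, (24) bounds the total variation distance by $1/4$ under any scheme. By (19), the two values of $T$ differ by at least $ca^2K^\kappa\ge c'n^{-1+\kappa/(2s)}$. The testing argument gives the stated bound. $\square$
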